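\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}

\def\Zee{{\mathbb{Z}}}
\def\Ell{{\mathcal{L}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Balance Constant of the $m$-bonacci Word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the optimal balance constant $c_m$ of the $m$-bonacci word, the
$m$-letter analogue of the Fibonacci and Tribonacci words. The previously known
explicit bounds, for large $m$, were $3$ from below and about $0.58m+12$ from
above. We prove that $c_m=m/3+\Theta(\log m)$ as $m\rightarrow\infty$. We also
obtain the corresponding estimate for each individual letter. Both bounds come
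from an analysis of the carries in $m$-bonacci addition.
\end{abstract}

\section{Balance}
\label{balance}

An infinite word is {\it $c$-balanced} if $|y|_a-|z|_a\leq c$ for every letter $a$
and all factors $y,z$ of the same length. Here $|y|_a$ is the number of
occurrences of $a$ in $y$. It is classical that the Fibonacci word is
$1$-balanced. Richomme, Saari, and Zamboni \cite{RSZ} proved that the Tribonacci
word is $2$-balanced.

These two words are the cases $m=2$ and $m=3$ of the {\it $m$-bonacci word}
${\bf u}_m$, the fixed point of the morphism
$$\varphi:\quad 0\rightarrow 01,\quad 1\rightarrow 02,\quad\ldots,\quad
m-2\rightarrow 0(m-1),\quad m-1\rightarrow 0 .$$
We write $c_{m,a}$ for the largest value of $|y|_a-|z|_a$ over factors $y,z$ of
${\bf u}_m$ with $|y|=|z|$. The optimal balance constant is
$c_m=\max_a c_{m,a}$.

Mousavi and Shallit \cite{MS} gave an explicit automaton for Tribonacci addition,
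and showed how to read the letter counts of a prefix from the representation of
its length. Together these facts make questions about the balance of ${\bf u}_3$
mechanically decidable. The same approach applies to every fixed $m$; see
\cite{CDO} for general Pisot substitutions. However, it handles one $m$ at a time,
and the automata soon become large. For instance, Turek's automaton for the
abelian complexity of ${\bf u}_4$ has 5665 states \cite{Turek}. In this paper we
ask how much of the good balance of the Tribonacci word survives as $m$ grows.

Richomme, Saari, and Zamboni asked whether $c_m\leq m-1$
\cite[Open Problem 3]{RSZ}. The strongest result we know of is the following one,
of B\v{r}inda, Pelantov\'a, and Turek \cite[Thm.~6.1]{BPT}. It is still the bound
used in recent work such as \cite{LL}.

\begin{theorem}
For $m\geq5$ we have $c_m\leq\lfloor\kappa_0m\rfloor+12$, where
$$\kappa_0=\frac2\pi\int_0^{2\pi}
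\frac{1-\cos x}{(5-4\cos x)\log(5-4\cos x)}\,dx\doteq0.58 .$$
\label{bpt}
\end{theorem}

The same authors found that $c_4=c_5=3$ and that $c_m\geq3$ for $m\geq4$. We know
of no better explicit lower bound. Their method compares $c_{m,a}$ with the
discrepancy of the letter $a$, following Adamczewski \cite{Adam}, and this
comparison determines $c_{m,a}$ only up to a factor of $2$
\cite[Lemma 2.1]{BPT}.

We find the true growth rate, and also the order of the next term.

\begin{theorem}
There is an absolute constant $C$ such that, for all $m\geq2$,
$$\frac m3+\frac{\log_2m}3-4\ \leq\ c_m\ \leq\ \frac m3+C\log m .$$
\label{main}
\end{theorem}

Our value of $C$ is large, so the upper bound improves on Theorem~\ref{bpt} only
for large $m$. Theorem~\ref{letters} gives the analogous result for each letter.

In Section~\ref{rep} we reduce the problem to one about integer sequences
satisfying $|w_{k-1}-2w_k+w_{k+m}|\leq2$. This is a discrete heat equation with a
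bounded source. The answer depends on the fact that the $w_k$ are integers; see
Remark~\ref{half}. Section~\ref{lower} contains the construction for the lower
bound, and Section~\ref{upper} the upper bound.

Some of our tools are adapted from other subjects. Lemma~\ref{fill} combines two
ideas from the theory of sandpiles, the least action principle \cite{FLP} and
forbidden subconfigurations \cite{Dhar}. Comparison with integer-valued functions
of quadratic growth also comes from that theory \cite{LPS}. Bounding a gradient by
comparing the values at two points is a standard device for parabolic equations
\cite{CIL,AC}. We use no results from these papers, and no machine computation.

Throughout, $\log$ is the natural logarithm, and implied constants are absolute.

\section{$m$-bonacci representation}
\label{rep}

Fix $m\geq2$ and write ${\bf u}={\bf u}_m$. Put $F_j=0$ for $j<0$, $F_0=1$, and
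$F_j=F_{j-1}+\cdots+F_{j-m}$ for $j\geq1$. The polynomial
$X^m-X^{m-1}-\cdots-1$ has one simple zero $\beta\in(3/2,2)$, and its other zeros
lie in the open unit disk (see, e.g., \cite{BPT}). Hence there is a real number
$\alpha$ such that
\begin{equation}
\sum_{j\geq0}|F_j-\alpha\beta^j|<\infty .
\label{binet}
\end{equation}

A {\it representation} of $n\geq0$ is an expression $n=\sum_{j\geq0}e_jF_{j+1}$
with $e_j\in\{0,1\}$. The greedy algorithm gives a representation of each $n$
having no $m$ consecutive $1$'s. The next lemma is known; see \cite[\S6]{MS} for
$m=3$ and \cite[Lemma 2.2]{BPT} in general.

\begin{lemma}
For every representation $n=\sum_je_jF_{j+1}$, greedy or not, and every letter
$a$, we have $|{\bf u}[0..n-1]|_a=\sum_je_jF_{j-a}$.
\label{prefix}
\end{lemma}

\begin{proof}
By induction, $|\varphi^j(0)|_a=F_{j-a}$ and $|\varphi^j(0)|=F_{j+1}$. If $y$ is a
prefix of $\bf u$, then so are $\varphi(y)$ and $\varphi(y)0$. Therefore
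$\cdots\varphi^2(0^{e_2})\varphi(0^{e_1})0^{e_0}$ is the prefix of length $n$.
\end{proof}

A {\it carry sequence} is a sequence of integers $(\gamma_k)_{k\geq0}$, with
finitely many nonzero terms, such that $\gamma_0+\cdots+\gamma_{m-1}=0$ and all of
the {\it digits}
\begin{equation}
d_k=\gamma_k-\gamma_{k+1}-\cdots-\gamma_{k+m}
\label{digits}
\end{equation}
lie in $[-2,2]$. The digits determine the sequence, since the finitely supported
solution of \eqref{digits} is
\begin{equation}
\gamma_k=\sum_{j\geq k}d_jF_{j-k} .
\label{solve}
\end{equation}
Blocks of $m$ consecutive $\gamma_k$ play the same role for the equation
$n_1+n_2=n_3+n_4$ that the states of the adder in \cite[\S2]{MS} play for
$n_1+n_2=n_3$.

\begin{lemma}
The vectors $(|y|_a-|z|_a)_{0\leq a<m}$, where $y,z$ are factors of $\bf u$ of the
same length, are exactly the initial segments $(\gamma_0,\ldots,\gamma_{m-1})$ of
carry sequences. Furthermore, each such vector comes from a carry sequence in
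which no $m$ consecutive digits are all $2$ or all $-2$.
\label{carry}
\end{lemma}

\begin{proof}
Let $y={\bf u}[n_3..n_1-1]$ and $z={\bf u}[n_2..n_4-1]$, and let $(e^{(i)}_j)_j$ be
the greedy representation of $n_i$. Put
$d_j=e^{(1)}_j+e^{(2)}_j-e^{(3)}_j-e^{(4)}_j$, and define $\gamma$ by
\eqref{solve}. Lemma~\ref{prefix} gives $\gamma_a=|y|_a-|z|_a$ for $a<m$, and these
numbers sum to $0$. The claim about consecutive digits holds because the
representations are greedy.

Conversely, the digits of any carry sequence can be written in this form, using
four finitely supported binary sequences. By Lemma~\ref{prefix}, the integers they
represent satisfy $n_1+n_2-n_3-n_4=\gamma_0+\cdots+\gamma_{m-1}=0$. After
exchanging $(n_1,n_3)$ with $(n_2,n_4)$ if necessary, we have
$n_1-n_3=n_4-n_2\geq0$, and we take $y,z$ as above.
\end{proof}

Now write $\gamma_k=w_{k+1}-w_k$. Then $d_{k-1}=2w_k-w_{k-1}-w_{k+m}$. So carry
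sequences correspond to eventually constant integer sequences $(w_k)_{k\geq0}$
with $w_0=w_m$ and
\begin{equation}
|w_{k-1}-2w_k+w_{k+m}|\leq2
\label{heat}
\end{equation}
for all $k\geq1$. It is more convenient to work with two-sided sequences. By a
{\it solution} we mean an integer sequence $(w_k)_{k\in\Zee}$ that satisfies
\eqref{heat} for all $k\in\Zee$ and is constant for all sufficiently large $k$.

\section{Constructing unbalanced factors}
\label{lower}

In this section we assume $m\geq4$ and put $L=m-1$.

\subsection{Profiles}

For $v:\Zee\rightarrow\Zee$, write $\Delta v(p)=v(p-1)-2v(p)+v(p+1)$. If $v$ has
period $L$, then $v(k+m)=v(k+1)$, and so \eqref{heat} for $v$ says that
$|\Delta v|\leq2$. We call such a $v$ a {\it profile}. Its {\it slope} is
$f(k)=v(k+1)-v(k)$, so that $\Delta v(p)=f(p)-f(p-1)$.

A profile $v$ is {\it reachable} if there is a solution $w$ with $w_k=v(k)$ for all
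sufficiently negative $k$. Constant profiles are reachable, and translation and
negation preserve reachability.

\begin{lemma}
Let $v$ be a reachable profile, and let $\tilde v$ be a profile that agrees with
$v$ at some point. Then $\tilde v$ is reachable if either
\begin{itemize}
\item[(a)] $v\leq\tilde v$, and at most one $p$ modulo $L$ has $v(p)<\tilde v(p)$
and $\Delta\tilde v(p)=-2$; or
\item[(b)] $v\geq\tilde v$, and at most one $p$ modulo $L$ has $v(p)>\tilde v(p)$
and $\Delta\tilde v(p)=2$.
\end{itemize}
\label{fill}
\end{lemma}

\begin{proof}
By negation and translation, we may assume that (a) holds and $v(0)=\tilde v(0)$.
Define $L$-periodic functions $v_0=v,v_1,v_2,\ldots$ by $v_n(0)=v(0)$ and,
successively for $p=1,\ldots,L-1$,
$$v_n(p)=\min\bigl(\tilde v(p),\lfloor\mu_n(p)\rfloor+1\bigr),
\qquad \mu_n(p)=\frac{v_n(p-1)+v_{n-1}(p+1)}2 .$$
Since $\Delta v\geq-2$, induction on $p$ gives $v_1\geq v_0$. The rule is monotone,
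so $v_0\leq v_1\leq v_2\leq\cdots\leq\tilde v$. Since $\Delta\tilde v\leq2$, we have
$\tilde v(p)\geq\mu_n(p)-1$, and hence
\begin{equation}
|v_n(p)-\mu_n(p)|\leq1 .
\label{sweep}
\end{equation}

For large $n$ the function $v_n$ is a fixed function $v_*$. Suppose
$v_*\neq\tilde v$, and let $[p_1,p_2]\subseteq[1,L-1]$ be a maximal interval on
which $\tilde v-v_*$ takes its largest value. For $p\in\{p_1,p_2\}$ the minimum
defining $v_*(p)$ is attained by its second term, so $\Delta v_*(p)\leq-1$. If
$p_1=p_2$, this gives $\Delta\tilde v(p_1)\leq-3$, which is impossible. If
$p_1<p_2$, it gives $\Delta\tilde v(p_1)=\Delta\tilde v(p_2)=-2$, contrary to (a).
Thus $v_*=\tilde v$.

Take a solution with $w_k=v(k)$ for $k\leq m$, and redefine $w_{p-nL}=v_n(p)$ for
$n\geq1$ and $0\leq p<L$. Inequality \eqref{heat} is unaffected for $k\geq1$. For
$k<0$ not divisible by $L$, it is \eqref{sweep}. For $k\leq0$ divisible by $L$, the
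number $w_{k-1}-2w_k+w_{k+m}$ lies between $\Delta v(0)$ and $\Delta\tilde v(0)$.
So we have a solution, and it agrees with $\tilde v$ for all sufficiently negative
$k$.
\end{proof}

\subsection{Crests}

Lemma~\ref{fill} shows that we can reach a profile whose slope rises in steps of
$2$ and falls in steps of $1$. This accounts for the term $m/3$. The logarithmic
term comes from repeatedly exchanging the steep and the gentle side near the top.

Let $h\in\Zee$ and $e\in\{0,1,2\}$. A profile with slope $f$ has a {\it crest} of
index $3h+e$, centre $c$, and radius $N$ if, for one fixed choice of sign,
$$f(c\pm j)=h+\min(2j+e,-j)\qquad(-N\leq j\leq N).$$
In particular $f(c)=h$.

\begin{lemma}
Let $n\geq1$ and $4n+3\leq L$. Suppose a reachable profile has a crest of index
$J$, centre $c$, and radius $2n+1$. By changing its slope only on $[c-2n,c+2n]$
modulo $L$, we can get a reachable profile with a crest of index $J+1$ and radius
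$n-1$, contained in this interval. The changed values of the slope are at most
$\lfloor(J+1)/3\rfloor$.
\label{crest}
\end{lemma}

\begin{proof}
We construct a profile $\tilde v$ to which Lemma~\ref{fill} applies. Replacing
$v(p)$ by $-v(1-p)$ replaces $f(k)$ by $f(-k)$, and exchanges conditions (a) and
(b). So it is enough to give the construction when the sign is $+$ and $c=0$.

Write $J=3h+e$, and change $f$ periodically to $\tilde f$, where
$$\tilde f(k)-h=\begin{cases}
k-n,&\text{if $-n-e\leq k\leq-1$};\\
k-n+1,&\text{if $0\leq k\leq n-1$};\\
2n+e-1-2k,&\text{if $n\leq k\leq2n+e-1$}.
\end{cases}$$
On these three ranges, $\tilde f(k)-f(k)$ equals
$$-(k+n+e),\qquad 2k-n+1,\qquad 2n+e-1-k,$$
respectively. This difference vanishes at $k=-n-e$ and at $k=2n+e-1$, so it is
supported in $[-2n,2n]$. It changes sign under $k\mapsto n-1-k$, and it is
nonpositive for $k\leq(n-1)/2$. Hence $\tilde f$ is the slope of an $L$-periodic
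function $\tilde v\leq v$ that agrees with $v$ outside the range
$-n-e<p\leq2n+e-1$, taken modulo $L$.

In this range, $\Delta\tilde v(p)$ equals $2$ for $p=0$, equals $1$ for the other
$p<n$, equals $e-1$ for $p=n$, and equals $-2$ for $p>n$. Elsewhere
$\Delta\tilde v=\Delta v$. So $\tilde v$ is a profile, and it is reachable by
Lemma~\ref{fill}(b).

Finally, for $|j|\leq n-1$ we have
\begin{align*}
\tilde f(n-1-j)&=h+\min(2j+e+1,-j),&&\text{if $e\in\{0,1\}$};\\
\tilde f(n-j)&=h+1+\min(2j,-j),&&\text{if $e=2$}.
\end{align*}
This is a crest of index $J+1$. The last assertion is clear from the formula for
$\tilde f$.
\end{proof}

For example, when $n=2$ and $J=0$, the values $-4,-2,0,-1,-2,-3$ become
$-4,-3,-1,0,-1,-3$.

\subsection{The lower bound}

Put
$$H=\lfloor L/3\rfloor,\qquad s=\lfloor\log_2(H/3+1)\rfloor,\qquad
\lambda=H+\lfloor s/3\rfloor .$$
Since $H\geq m/3-1$ and $H/3+1>m/9$, we have
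\begin{equation}
\lambda>\frac{m+\log_2m}3-4 .
\label{lambda}
\end{equation}

\begin{proposition}
There is a reachable profile $v$ whose slope $f$ has maximum $\lambda$ and
satisfies $f(H)=0$. Furthermore, $|\Delta v(p)|\leq1$ for at least $H$ values of
$p$ modulo $L$.
\label{dune}
\end{proposition}

\begin{proof}
Write $L=3H+\ell$, and start with the $L$-periodic function
$$f(k)=\begin{cases}
H+\min(2k,-k),&\text{if $-H\leq k\leq H$};\\
\min(0,H+\ell-k),&\text{if $H\leq k\leq L-H$}.
\end{cases}$$
Its sum over a period is $0$, so it is the slope of a profile $v$ with
$\Delta v\in\{-1,0,2\}$. This profile is reachable, by Lemma~\ref{fill}(a) applied
to the constant profile $\min v$. It has a crest of index $3H$, centre $0$, and
radius $3\cdot2^s-3\leq H$.

Lemma~\ref{crest} takes radius $3\cdot2^i-3$ to radius $3\cdot2^{i-1}-3$ for
$i\geq1$. After $s$ applications the index is $3H+s$, and the maximum of the slope
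is $\lambda$. The slope has not changed on $[H,L-H]$, which gives the remaining
claims.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
The bound is trivial for $m<4$. Otherwise take $v$ from Proposition~\ref{dune}, and
a solution with $w_k=v(k+H)$ for $k\leq m$. Then $w_m-w_0=f(H)=0$. So
$(w_{k+1}-w_k)_{k\geq0}$ is a carry sequence, and its first $m$ terms include every
value of $f$. Lemma~\ref{carry} gives $c_m\geq\lambda$.
\end{proof}

\section{Bounding the carries}
\label{upper}

\subsection{A comparison principle}

We will unfold a solution onto the lattice
$\Lambda=\{(t,x)\in\Zee^2:t\equiv x\ ({\rm mod}\ 2)\}$. For a function $W$ on
$\Lambda$, put
$$\Ell W(t,x)=W(t+1,x-1)-2W(t,x)+W(t+1,x+1).$$
We call $W$ {\it tame} if it is integer-valued, $|\Ell W|\leq2$, and there is a
constant $W_\infty$ such that, for each $x$, we have $W(t,x)=W_\infty$ for all
sufficiently large $t$.

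The next lemma is where we gain from integrality. For real-valued $W$ it would
require $\Ell B=\mp2$.

\begin{lemma}
Let $W$ be tame and let $B:\Lambda\rightarrow\Zee$. If $\Ell B=-1$ and $W\geq B$ at
$(t,x)$, then $W\geq B$ at one of the points $(t+1,x\pm1)$. If $\Ell B=1$ and
$W\leq B$ at $(t,x)$, then $W\leq B$ at one of these points.
\label{path}
\end{lemma}

\begin{proof}
In the first case $\Ell(W-B)\geq-1$. So the values of $W-B$ at the two points are
integers with sum at least $-1$, and one of them is nonnegative. The second case
follows by negation.
\end{proof}

\begin{proposition}
Let $U,V$ be tame, let $\rho\geq2$ and $\sigma$ be real numbers, and put
$$\Phi(r)=\sigma r-\left(\frac13+\frac{1000}\rho\right)r^2 .$$
Suppose that
\begin{equation}
U(t,x)-V(t,y)\leq\Phi(x-y)
\label{hyp}
\end{equation}
for all $(t,x),(t,y)\in\Lambda$ with $|x-y|\leq\rho$. Then $U<V$ at every point of
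$\Lambda$.
\label{compare}
\end{proposition}

The proof runs until the end of Section~\ref{caps}. By \eqref{hyp} we have
$U\leq V$. Assume, to get a contradiction, that $U(t_0,x_0)=V(t_0,x_0)$. Put
$$\delta=1000/\rho,\qquad K=\rho/20,\qquad q=1+\delta,\qquad
\kappa=-\Phi''=\tfrac23+2\delta .$$
Add the two instances of \eqref{hyp} with $t=t_0+1$ and
$\{x,y\}=\{x_0-1,x_0+1\}$. The left side is $\Ell U-\Ell V\geq-4$, and the right
side is $-8(1/3+\delta)$. Hence
$$\delta\leq1/6,\qquad \delta K=50,\qquad K\geq300 .$$
It follows that $1/(2q)\geq1/2-\delta/2$ and $1/(2\kappa)\leq3/4-3\delta/2$, so
\begin{equation}
\frac1{2q}+\frac14-\frac1{2\kappa}\geq\delta .
\label{third}
\end{equation}
This inequality is the source of the constant $1/3$.

We use two symmetries of the hypotheses. {\it Reflection} replaces
$U(t,x),V(t,x),\sigma$ by $U(t,-x),V(t,-x),-\sigma$. {\it Exchange} replaces them
by $-V(t,-x),-U(t,-x),\sigma$.

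\subsection{Trapping a path}

We first show that \eqref{hyp} remains almost true if we interpolate between two
values of $U$ by a parabola.

\begin{lemma}
Let $(t,x_1),(t,x_2),(t,y)\in\Lambda$, with $0\leq x_2-x_1\leq K$ and
$|x_i-y|\leq5K$. Let $Q$ be a real quadratic polynomial with $Q''=-q$ and
$Q(x_i)\leq U(t,x_i)$ for $i=1,2$. Let $E$ be the maximum of
$$Q(x)-V(t,y)-\Phi(x-y)$$
over real $x\in[x_1,x_2]$. Then $E\leq2+1/(16\delta)$. If $x_2-x_1\geq1/\delta$,
then $E\leq2$.
\label{trap}
\end{lemma}

\begin{proof}
If the maximum is attained at an endpoint, then $E\leq0$ by \eqref{hyp}. So suppose
it is attained at $x^*\in(x_1,x_2)$. Put $r^*=x^*-y$, $a_i=x_i-x^*$, and
$p=Q'(x^*)=\Phi'(r^*)$. Choose
$$u_1\in(qa_1-1,qa_1],\qquad u_2\in[qa_2,qa_2+1)$$
with $p-u_i\in\Zee+\frac12$. Then $u_1<0<u_2$ and $x_2-x_1\leq u_2-u_1\leq2K$.
Next choose $\varepsilon\in[-1,1]$ with $p+\varepsilon\in\Zee+\frac12$, in such a
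way that $\varepsilon u_i\geq0$ for an index $i$ minimizing $|u_i|$. Let
$$E_0=\max\bigl(0,\ -\varepsilon u_1/2-\delta u_1^2,\
-\varepsilon u_2/2-\delta u_2^2\bigr).$$
We always have $E_0\leq1/(16\delta)$. If $x_2-x_1\geq1/\delta$, then the larger
$|u_i|$ is at least $1/(2\delta)$, and so $E_0=0$. It therefore suffices to get a
contradiction from $E>2+E_0$.

Consider the functions
\begin{align*}
B_i(t+s,x_i+\xi)&=U(t,x_i)+(p-u_i)\xi-s/2\qquad(i=1,2),\\
B(t+s,y+\eta)&=V(t,y)+(p+\varepsilon)\eta+\eta^2-s/2 .
\end{align*}
They are integer-valued on $\Lambda$, since $\xi$ and $\eta$ have the parity of
$s$. Also $\Ell B_i=-1$ and $\Ell B=1$. By Lemma~\ref{path} there are paths
$x_1(s),x_2(s),y(s)$, defined for $s\geq0$, starting at $x_1,x_2,y$ and having
steps $\pm1$, such that $U\geq B_i$ at $(t+s,x_i(s))$ and $V\leq B$ at
$(t+s,y(s))$.

Write $\eta=y(s)-y$ and $z_i=x_i(s)-y(s)-r^*$. If $|x_i(s)-y(s)|\leq\rho$, then
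\eqref{hyp} gives
$$Q(x_i)+(p-u_i)(z_i+\eta-a_i)-V(t,y)-(p+\varepsilon)\eta-\eta^2
\leq\Phi(r^*+z_i).$$
Expanding $Q$ about $x^*$ and $\Phi$ about $r^*$, and completing squares, we get
$$E-\frac{(u_i-qa_i)^2}{2q}
+\left(\frac1{2q}+\frac14-\frac1{2\kappa}\right)u_i^2
+\frac\kappa2\left(z_i-\frac{u_i}\kappa\right)^2
\leq\left(\eta+\frac{u_i}2\right)^2+\varepsilon\eta .$$
By \eqref{third}, this implies
\begin{equation}
E-\frac12+\delta u_i^2+\frac13\left(z_i-\frac{u_i}\kappa\right)^2
\leq\left(\eta+\frac{u_i}2\right)^2+\varepsilon\eta .
\label{star}
\end{equation}
Note that \eqref{star} forces $|\eta+u_i/2|>1/2$. Otherwise its right side is at
most $3/4-\varepsilon u_i/2$, and then $E\leq5/4+E_0$.

We claim that for all $s\geq0$,
$$-u_2/2<\eta<-u_1/2\qquad\text{and}\qquad|x_i(s)-y(s)|\leq10K\quad(i=1,2).$$
This is true for $s=0$. Suppose it is true for $s$. Since $10K+2\leq\rho$,
inequality \eqref{star} holds at both $s$ and $s+1$. At both times, then, $\eta$ is
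more than $1/2$ away from each $-u_i/2$. Since $\eta$ changes by $1$, it crosses
neither of these points, and the first assertion holds at $s+1$. In particular
$|\eta|$ and $|\eta+u_i/2|$ are at most $K$. Now \eqref{star} gives
$|z_i-u_i/\kappa|\leq2K$, so $|z_i|\leq5K$. Since $|r^*|\leq5K$, the second
assertion holds at $s+1$ too.

Thus $y(s)$ is bounded, and $V(t+s,y(s))\leq B(t+s,y(s))\rightarrow-\infty$. This
contradicts the tameness of $V$.
\end{proof}

\subsection{Caps and cups}
\label{caps}

Let $(t,x_1),(t,x_2)\in\Lambda$ with $0\leq x_2-x_1\leq K$. A {\it cap} for $U$ at
time $t$ is a function $A=\min(A_1,A_2)$ on $[x_1,x_2]$, where
$$A_i(x)=-\frac{x(x+1)}2+j_ix+b_i,\qquad j_i,b_i\in\Zee,\qquad j_1=j_2+1,$$
and $A_i(x_i)\leq U(t,x_i)$ for $i=1,2$. Its {\it width} is $D=x_2-x_1$. Viewed as
functions on $\Lambda$ that do not depend on $t$, the $A_i$ are integer-valued and
satisfy $\Ell A_i=-1$. A {\it cup} for $V$ is a function $B$, on an interval
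$[y_1,y_2]$, such that $-B$ is a cap for $-V$. Reflection preserves both notions,
and exchange swaps them.

Given a cap $A$, let $Q_A$ be a quadratic polynomial with $Q_A''=-q$ that agrees
with $A$ at $x_1$ and $x_2$. For a cup, put $Q_B=-Q_{-B}$. The function
$A(x)+x^2/2$ is the minimum of two affine functions whose slopes differ by $1$. So,
if $D>0$, then $A$ exceeds its chord over $[x_1,x_2]$ by at most
$(x-x_1)(x_2-x)(1/2+1/D)$. Therefore
\begin{equation}
Q_A(x)-A(x)\geq(x-x_1)(x_2-x)\left(\frac\delta2-\frac1D\right).
\label{chord}
\end{equation}
For every width, we get
\begin{equation}
A\leq Q_A+K/4\qquad\text{and}\qquad A\leq\max_iU(t,x_i)+K^2 .
\label{crude}
\end{equation}

A {\it configuration} consists of a time $t$, a cap $A$ for $U$ and a cup $B$ for
$V$ at time $t$, and integers $x\in[x_1,x_2]$ and $y\in[y_1,y_2]$, of either
parity, with $|x-y|\leq3K$. Its {\it value} is
$$A(x)-B(y)-\Phi_0(x-y),\qquad\text{where }\
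\Phi_0(r)=\sigma r-r^2/3=\Phi(r)+\delta r^2 .$$

\begin{lemma}
The values of configurations have a maximum $N\geq0$. Every configuration of value
$N$ has $|x-y|\leq K$.
\label{max}
\end{lemma}

\begin{proof}
Fix a configuration. On the rectangle $[x_1,x_2]\times[y_1,y_2]$, the function
$Q_A(x')-Q_B(y')-\Phi(x'-y')$ has second derivative $4\kappa-2q>0$ in the direction
$(1,-1)$. So it attains its maximum on the boundary. Throughout the rectangle,
$|x'-y'|\leq5K$. On a side $y'=y_i$ we have $Q_B(y_i)\geq V(t,y_i)$, so
Lemma~\ref{trap} bounds the function by $2+1/(16\delta)$. By exchange, the same
bound holds on the other two sides. Using \eqref{crude}, we get
$$A(x)-B(y)-\Phi(x-y)\leq K/2+2+1/(16\delta)\leq K .$$
Hence the value is at most $K-\delta(x-y)^2$.

The values lie in finitely many cosets of $\Zee$, so they have a maximum $N$. A cap
and a cup of width $0$ at $(t_0,x_0)$ give the value $0$, so $N\geq0$. At a
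maximum, $(x-y)^2\leq K/\delta\leq K^2$.
\end{proof}

\begin{lemma}
In a configuration of value $N$, if $x_1<x<x_2$, then the cap has width at most
$K-2$. Likewise, if $y_1<y<y_2$, then the cup has width at most $K-2$.
\label{narrow}
\end{lemma}

\begin{proof}
By exchange it suffices to treat the cap. Suppose that $x_1<x<x_2$ and $D>K-2$. By
reflection we may assume that $x_2-x\geq8$. We first find an endpoint $y'$ of the
cup with
\begin{equation}
A(x)-B(y')-\Phi_0(x-y')\geq-17 .
\label{near}
\end{equation}
If $y$ is an endpoint, take $y'=y$. Otherwise, let $N+g(\xi,\eta)$ be the value
obtained by replacing $(x,y)$ with $(x+\xi,y+\eta)$. Since $|x-y|\leq K$, every
integer point of the rectangle gives a configuration, so $g\leq0$ at all such
points. We can write
$$g(\xi,\eta)=g_1(\xi)+g_2(\eta)-\frac{\xi^2}2-\frac{\eta^2}2
+\frac{(\xi-\eta)^2}3,$$
where each $g_i$ vanishes at $0$ and is the minimum of two affine functions whose
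slopes differ by $1$. From $g(\pm1,0)\leq0$ and $g(0,\pm1)\leq0$ we get
$g_i(\pm1)\leq1/6$. So all of these slopes lie in $[-7/6,7/6]$. If $y-y_1\geq8$,
then
$$g(8,-8)\geq-\frac{56}3-64+\frac{256}3>0,$$
which is impossible. So $y-y_1\leq7$, and $g(0,y_1-y)\geq-49/6-49/6>-17$. Thus
$y'=y_1$ satisfies \eqref{near}.

Since $(x-x_1)(x_2-x)\geq D-1$, inequality \eqref{chord} gives
$$Q_A(x)-A(x)\geq\delta(K-3)/2-1>23 .$$
Combining this with \eqref{near}, $B(y')\geq V(t,y')$, and $\Phi\leq\Phi_0$, we get
$$Q_A(x)-V(t,y')-\Phi(x-y')>6 .$$
But $D\geq1/\delta$, so Lemma~\ref{trap} says that the left side is at most $2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{compare}]
Take a configuration of value $N$ at time $t$. We construct one at time $t+1$ with
the same $x$, $y$, $A(x)$, and $B(y)$. It suffices to describe the new cap, since
the cup is treated in the same way.

If $x_1<x<x_2$, apply Lemma~\ref{path} to $A_i$ at $(t,x_i)$ for $i=1,2$. Each
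endpoint moves by $1$. The new interval still contains $x$, and by
Lemma~\ref{narrow} its length is at most $K$. So the same $A_1,A_2$ give a cap at
time $t+1$.

If $x$ is an endpoint, then $A(x)\leq U(t,x)$. For $j\in\Zee$, let $P_j$ be the
polynomial $-X(X+1)/2+jX+b$ with $b$ chosen so that $P_j(x)=A(x)$. Take the largest
$j$ with $P_j(x+1)\leq U(t+1,x+1)$. Lemma~\ref{path} then gives
$P_{j+1}(x-1)\leq U(t+1,x-1)$. So $\min(P_{j+1},P_j)$ is a cap on $[x-1,x+1]$ at
time $t+1$, with the required value at $x$.

Repeating this step, we reach a time at which $U=U_\infty$ and $V=V_\infty$ at all
lattice points within distance $\rho$ of $x$. Apply \eqref{hyp} at that time to two
such points, whose difference $r$ is even and satisfies $10K\leq|r|\leq20K$ and
$\sigma r\leq0$. This gives $U_\infty-V_\infty\leq-10K|\sigma|-33K^2$. Since
$|x-y|\leq K$, it follows from \eqref{crude} that
$$N\leq U_\infty-V_\infty+2K^2+K|\sigma|+K^2/3<0 .$$
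This contradicts Lemma~\ref{max}.
\end{proof}

\subsection{Solutions with bounded differences}

\begin{theorem}
Let $w$ be a solution for which $\Gamma=\sup_k|w_{k+1}-w_k|$ is finite. Then
$\Gamma\leq m/3+O(\log m)$.
\label{twosided}
\end{theorem}

\begin{proof}
Put $W(t,x)=w_k$, where $k=((m-1)t+(m+1)x)/2$. This maps $\Lambda$ onto $\Zee$, and
the points $(t+1,x-1)$ and $(t+1,x+1)$ correspond to $k-1$ and $k+m$. So $W$ is
tame. For even $r\geq0$, let
$$\omega(r)=\max_{(t,x)\in\Lambda}|W(t,x+r)-W(t,x)|
=\max_k|w_{k+r(m+1)/2}-w_k| .$$
The maximum exists because these are bounded integers. By \eqref{heat} we have
$|2\Gamma-\omega(2)|\leq2$.

Let $R=2\lfloor m/2\rfloor$. On $[0,R]$ define the continuous function
$$\Psi(r)=\frac{r(R-r)}3
+4000\left(r\log\frac Rr+(R-r)\log\frac R{R-r}\right)+\frac rR\,\omega(R).$$
We claim that $\omega(r)\leq\Psi(r)$ for all even $r\in[0,R]$. Equality holds at
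$0$ and $R$. So if the claim fails, then $\omega-\Psi$ has its maximum at an even
$r_0$ with $\rho=\min(r_0,R-r_0)\geq2$. For $|r-r_0|<\rho$ we have
$$\Psi''(r)=-\frac23-\frac{4000}r-\frac{4000}{R-r}
\leq-2\left(\frac13+\frac{1000}\rho\right).$$
Hence $\omega(r_0+r)-\omega(r_0)\leq\Phi(r)$ for even $|r|\leq\rho$, where $\Phi$ is
as in Proposition~\ref{compare} with $\sigma=\Psi'(r_0)$. Thus the functions
$$U(t,x)=W(t,x+r_0)-\omega(r_0),\qquad V=W$$
satisfy \eqref{hyp}. After replacing $w$ by $-w$ if necessary, they are equal at
some point. This contradicts Proposition~\ref{compare}, and proves the claim.
Taking $r=2$, we get
\begin{equation}
\Gamma\leq m/3+O(\log m)+\omega(R)/R .
\label{almost}
\end{equation}

It remains to estimate $\omega(R)$. Let $\tau=\sup_k|w_{k+m-1}-w_k|$. We have
$$R(m+1)/2=(R/2+1)(m-1)+(R-m+1),$$
and $R-m+1\in\{0,1\}$. So $\omega(R)\leq R\tau+\Gamma$.

Let $S$ be the shift, $(Sw)_k=w_{k+1}$, and put $P=(S^{-1}+S^m)/2$ and
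$T=(S^{-1}-S^m)/2$. In the supremum norm, $\|w-Pw\|\leq1$ and
$\|Tw\|=\omega(2)/2\leq\Gamma+1$. Since $S^{m-1}=P^2-T^2$, we have
$\tau\leq2+\|T^2w\|$. The binomial coefficients are unimodal, so the absolute
values of the coefficients of $TP^n$ sum to
$$2^{-n}\binom n{\lfloor n/2\rfloor}\leq\frac1{\sqrt{n+1}} .$$
This bounds the operator norm of $TP^n$. Writing $T^2P^n$ as a product of two such
operators gives $\|T^2P^n\|\leq2/(n+1)$. Now take $M=(\Gamma+1)^2$ in the identity
$$T^2w=TP^M(Tw)+\sum_{0\leq n<M}T^2P^n(w-Pw).$$
We get $\|T^2w\|\leq3+4\log(\Gamma+1)$. Therefore \eqref{almost} becomes
$$\Gamma\leq m/3+O(\log m)+4\log(\Gamma+1)+\Gamma/R .$$
Since $R\geq2$, this gives $\Gamma=O(m)$. Substituting this estimate on the right
completes the proof.
\end{proof}

\begin{remark}
Suppose $L=m-1$ is even. The profile with slope $f(k)=L/2-2|k|$ for $|k|\leq L/2$
satisfies \eqref{heat} and has $\Gamma=(m-1)/2$. Multiplying it by a factor
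slightly less than $1$, and by a slowly varying cutoff, gives an eventually
constant {\it real} sequence that satisfies \eqref{heat} and has $\Gamma$ as close
to $(m-1)/2$ as we like. So Theorem~\ref{twosided} fails if we drop either
integrality or eventual constancy.
\label{half}
\end{remark}

\subsection{The upper bound}

We cannot apply Theorem~\ref{twosided} to a carry sequence directly, since it is
one-sided. We first discard $2m$ terms and then extend what is left.

\begin{proposition}
For all sufficiently large $m$, the following holds. If $\gamma$ is a carry
sequence in which no $m$ consecutive digits are all $2$ or all $-2$, then
$\max_k|\gamma_k|\leq m/3+O(\log m)$.
\label{onesided}
\end{proposition}

\begin{proof}
Put $\gamma_{-1}=d_{-1}=0$, so that \eqref{digits} holds for $k=-1$ too.
Subtracting consecutive instances of it gives
$2\gamma_k=\gamma_{k-1}+\gamma_{k+m}+d_k-d_{k-1}$. Thus
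\begin{equation}
2|\gamma_k|\leq|\gamma_{k-1}|+|\gamma_{k+m}|+4\qquad(k\geq0).
\label{average}
\end{equation}
Let $M=\max_k|\gamma_k|$. If $|\gamma_k|=M$, then \eqref{average} gives
$|\gamma_{k+m}|\geq M-4$, and then $|\gamma_{k+2m}|\geq M-12$. So it suffices to
bound $|\gamma_k|$ for $k\geq2m$.

Let $Y_k=\sum_{j\geq k}d_j\beta^{j-k}$ and $\theta=2/(\beta-1)$. We claim that
$|Y_{2m}|\leq\theta$. By \eqref{digits} and the equation for $\beta$,
$$Y_0=\sum_{0\leq a<m}\gamma_a(\beta^{-1}+\beta^{-2}+\cdots+\beta^{a-m}).$$
Each coefficient lies in $(0,1]$. So Lemma~\ref{carry} and Theorem~\ref{bpt} give
$|Y_0|\leq m(m+12)<\beta^m$ for large $m$. On the other hand,
$$Y_k-\theta=\beta(Y_{k+1}-\theta)+(d_k+2),$$
and $d_k+2\geq1$ for some $k\in[m,2m-1]$. So $Y_{2m}>\theta$ would imply
$Y_0>\beta^m$. Similarly, $Y_{2m}<-\theta$ would imply $Y_0<-\beta^m$. This proves
the claim.

If $|Y|\leq\theta$, then $|\beta Y|\leq\theta+2$, and there is an integer
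$d\in[-2,2]$ with $|\beta Y+d|\leq\theta$. So we can keep the digits $d_k$ for
$k\geq2m$, and choose new digits for all integers $k<2m$, including the negative
ones, in such a way that $(Y_k)_{k\in\Zee}$ is bounded. Define
$(\gamma'_k)_{k\in\Zee}$ from these digits by \eqref{solve}. It agrees with
$\gamma$ for $k\geq2m$, and it is bounded by \eqref{binet}. Now apply
Theorem~\ref{twosided} to the solution $w_k=-\sum_{j\geq k}\gamma'_j$.
\end{proof}

By Lemma~\ref{carry}, this proves the upper bound in Theorem~\ref{main} for large
$m$. Each $c_m$ is finite, so we can increase $C$ to cover the remaining $m$. The
proof of Theorem~\ref{main} is complete.

\section{Individual letters and the binary word}

The small letters are better balanced than the others, and we can say by how much.

\begin{theorem}
There is an absolute constant $C$ such that, for all $m\geq2$ and $0\leq a<m$,
$$(1-2^{-a-1})\,\frac{m+\log_2m}3-C\ \leq\ c_{m,a}\ \leq\
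(1-2^{-a-1})\,\frac m3+C\log m .$$
\label{letters}
\end{theorem}

\begin{proof}
We may assume that $m$ is large. For the upper bound, take a carry sequence as in
Proposition~\ref{onesided} with $\gamma_a=c_{m,a}$, and let $M=\max_k|\gamma_k|$.
By \eqref{average} we have $2|\gamma_k|\leq|\gamma_{k-1}|+M+4$. Since
$\gamma_{-1}=0$, induction gives $|\gamma_a|\leq(1-2^{-a-1})(M+4)$.

For the lower bound, translate the profile $v$ of Proposition~\ref{dune} so that
$f(a)=\lambda$. Take a solution with $w_k=v(k)$ for $k\leq2m$. We will arrange that
$w_0=w_m$ by adding an integer $b_k$ to $w_k$ for $0\leq k\leq m$. Put
$b_0=w_m-w_0=f(0)$. Then $b_0\leq\lambda$. Also $|b_0|\leq m$, since $f$ has a zero
and $|\Delta v|\leq2$.

For $1\leq k\leq m$, let $b_k$ be $b_{k-1}/2$ rounded to an adjacent integer if
necessary. The expression in \eqref{heat} becomes $\Delta v(k)+b_{k-1}-2b_k$. If
$|\Delta v(k)|\leq1$, round toward $0$. Otherwise round in the direction that keeps
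this expression in $[-2,2]$. In all cases \eqref{heat} holds at $k$, and
$|b_k-2^{-k}b_0|<1$.

In particular $|b_k|\leq1$ for $k\geq\log_2m$. Since $H>\log_2m+1$ for large $m$,
Proposition~\ref{dune} provides a $k$ with $\log_2m+1\leq k\leq m$ and
$|\Delta v(k)|\leq1$. For this $k$ we have $b_k=0$, and hence $b_m=0$. So
\eqref{heat} is unaffected for $k>m$, and the new sequence has $w_0=w_m$. It gives
a carry sequence with
$$\gamma_a=\lambda+b_{a+1}-b_a>\lambda-2^{-a-1}b_0-2\geq(1-2^{-a-1})\lambda-2 .$$
The result follows from Lemma~\ref{carry} and \eqref{lambda}.
\end{proof}

Mousavi and Shallit \cite[\S5]{MS} also considered the binary word obtained from
the Tribonacci word by sending every nonzero letter to $1$. Let ${\bf b}_m$ be
obtained from ${\bf u}_m$ in the same way. Its abelian complexity at $n$ is the
number of values of $|y|_0$ over its factors $y$ of length $n$.

\begin{corollary}
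The largest value of the abelian complexity of ${\bf b}_m$ is
$m/6+\Theta(\log m)$ as $m\rightarrow\infty$.
\end{corollary}

\begin{proof}
Shifting a factor by one position changes $|y|_0$ by at most $1$. So for each $n$
the values form an interval of integers, and the largest abelian complexity is
$c_{m,0}+1$.
\end{proof}

\section{Things we have not determined}

Our arguments leave the following questions open.

\begin{itemize}
\item Does $(c_m-m/3)/\log_2m$ converge? We have shown that it is bounded, and that
its lower limit is at least $1/3$.

\item Is the construction in Section~\ref{lower} optimal up to an additive
constant? That is, does $c_m=(m+\log_2m)/3+O(1)$ hold?

\item Couvreur et al.\ \cite[Thm.~22]{CDO} proved mechanically that the Tribonacci
word is still $2$-balanced when one counts occurrences of an arbitrary factor in
place of a letter. How does the corresponding constant for ${\bf u}_m$ grow?
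Theorem~\ref{main} gives only a lower bound for it.
\end{itemize}

\end{document}
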